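# How Far Can the Integrated Median Be Improved Without Inflating Its Error Probabilities?

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated median combines big data with a Poisson survey. Calibrating its weights to the population size can reduce its asymptotic variance by an arbitrarily large factor. We determine how much of this reduction is available to an estimator that must remain about as unlikely as the integrated median to fall on the wrong side of a threshold. We assume that big-data selection is unrestricted, that design weights are bounded, and that nothing is recorded about units outside both sources. If no error probability may increase, only the breaking of ties can change. If error probabilities may grow by a factor $e^{o(\sqrt n)}$ in a population of size $n$, then, for continuous data and under non-degeneracy conditions, asymptotically unbiased estimators gain nothing and general estimators gain exactly half of the reduction in local minimax mean squared error. The half is attained by calibrating downwards but never upwards. We also find the exact trade-off for factors $e^{\kappa\sqrt n}$, and characterise the non-degenerate cases, continuous or discrete, in which an error exponent can be raised without lowering another.

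## 1 Introduction

A statistical office that changes its estimator would like to know that the change does no harm, whatever the unknown mechanism behind its big data. Covey [1] gives an assurance of this kind for variance. Using the weights of Kim and Tam [2], he constructs an 'integrated median' that is asymptotically unbiased and, under Poisson sampling, has asymptotic variance no larger than that of the survey-only median.

The variance can be lowered further, because the weights do not sum to the known population size. Optimal corrections for this discrepancy are studied by Tan [3] and Khan and Ugander [4] for inverse probability weighting, and by Morikawa and Kim [5, Section 5] for data integration. Judged by variance, these corrections are free. We show that they are not free when judged by error probabilities, and we find their exact price.

In Section 2, we define the error probabilities and a 'deflated median', and associate with a superpopulation a 'twin' for which the integrated median performs a likelihood ratio test. Section 3 uses the twin to rule out uniform improvement at any population size, apart from ties. Section 4 determines where error exponents can be improved. It covers discrete data, which the limit theorem in [1] excludes. Section 5 gives the exact trade-off between error probabilities and mean squared error. We conclude in Section 6. The proofs, in Section 8, cover every quantile.

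Several earlier results are similar in spirit. Godambe and Joshi [6] prove that the Horvitz-Thompson total is admissible among unbiased estimators. Kester and Kallenberg [7] show that large-deviation bounds for estimators need not be simultaneously attainable outside exponentially convex families. Wang, Ariu and Proutiere [8] show that the error exponent of uniform sampling cannot be uniformly improved in two-armed Bernoulli experiments. We know of no earlier result that limits the gain from calibration in terms of error probabilities.

## 2 Integrated Estimation and Side Errors

Let $(X_i,\pi_i,\delta_i,\alpha_i)$, $i=1,\ldots,n$, be i.i.d. Here $X_i$ is the study variable, $\delta_i$ indicates membership of the big data, and the survey indicator satisfies $\alpha_i\mid X_i,\pi_i,\delta_i\sim \text{Bernoulli}(\pi_i)$. The inclusion probabilities lie in a fixed Borel set $\Pi\subset[1/D,1]$ that contains a value below one. A *superpopulation* is any law $P$ of $(X,\pi,\delta)$ on $\mathbb R\times\Pi\times\{0,1\}$.

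The observation $O_i$ consists of $(\delta_i,\alpha_i)$, together with $X_i$ if the unit is in either source and $\pi_i$ if it is in the survey. An estimator is any measurable function of $O_1,\ldots,O_n$. With $d_i=1/\pi_i$, the weights used in [1, 2] are

$$w_i=\delta_i+(1-\delta_i)\alpha_id_i .$$

They satisfy $\mathbb E[w\mid X,\pi,\delta]=1$. We call a unit *unseen* if $w_i=0$. All unseen units give the same observation.

Let $s_x(X)=1/2-I(X\le x)$. A number $\theta$ is a *weighted median* for nonnegative weights $\omega_i$ if, for every $x$,

$$\sum_i\omega_is_x(X_i)>0\ \Longrightarrow\ \theta>x,\qquad \sum_i\omega_is_x(X_i)<0\ \Longrightarrow\ \theta\le x. \tag{1}$$

Such numbers form an interval. We use its midpoint, or zero if all weights vanish. The integrated median $\hat\theta_n^{DI}$ takes $\omega_i=w_i$. We write

$$S(x)=\sum_iw_is_x(X_i),\qquad N=\sum_i(w_i-1).$$

The *deflated median* $\hat\theta_n^{\downarrow}$ takes $\omega_i=w_i^{\hat\gamma}$, where

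$$w_i^\gamma=\delta_i+\frac{(1-\delta_i)\alpha_i}{\pi_i+\gamma(1-\pi_i)},\qquad \hat\gamma=\min\Big\{\gamma\in[0,1]:\sum_iw_i^\gamma\le n\Big\}.$$

The minimum exists because $w_i^1\le1$. These weights have the form of Tan's likelihood weights [3], except that negative $\gamma$ is forbidden. Weights that overshoot $n$ are reduced, and weights that fall short are left alone.

Following Birnbaum [9], we compare estimators by their chance of falling on the wrong side of a threshold. Put $\mu(P,x)=\mathbb E_P[s_x(X)]$. The superpopulation median exceeds $x$ if $\mu>0$ and is at most $x$ if $\mu<0$. The *side error* is therefore

$$\operatorname{err}(\hat\theta_n;P,x)=\begin{cases}P(\hat\theta_n\le x)&\mu(P,x)>0,\\ P(\hat\theta_n>x)&\mu(P,x)<0.\end{cases}$$

Let $u(P,x)=\min\{P(w=0,X\le x),\,P(w=0,X>x)\}$, and call $(P,x)$ *regular* if $\mu\neq0$ and $u>0$. For $\varepsilon>0$, the *inflation* of an estimator is

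$$R_n(\varepsilon)=\sup\left\{\frac{\operatorname{err}(\hat\theta_n;P,x)}{\operatorname{err}(\hat\theta_n^{DI};P,x)}:\ \mu(P,x)\ne0,\ u(P,x)\ge\varepsilon\right\}.$$

Our lower bounds all rest on the following construction. Suppose that $u(P,x)>0$, write $s=s_x(X)$, and define

$$M(\lambda)=\mathbb E_P[e^{\lambda ws}],\qquad L(\lambda)=\mathbb E_P[(w-1)e^{\lambda ws}]=\mathbb E_P[(1-\delta)(1-\pi)(e^{\lambda ds}-1)].$$

The function $L$ is strictly convex, tends to infinity in both directions and vanishes at zero. Let $\lambda^*$ be its other root, with $\lambda^*=0$ if zero is a double root. The *twin* of $P$ at $x$ is given by

$$\frac{dP^*}{dP}=\frac{\delta e^{\lambda^*s}+(1-\delta)e^{\lambda^*ds}}{M(\lambda^*)}. \tag{2}$$

Tilting at a second root is a classical device of Wald [10]. Here it is applied so that the unseen units remain consistent with the survey design. Lemma 8.1 shows that $P^*$ is a superpopulation and that the likelihood ratio of the observed data is exactly

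$$e^{\lambda^*S(x)}/M(\lambda^*)^n. \tag{3}$$

When $\lambda^*\neq0$, comparing the integrated median with $x$ is thus a likelihood ratio test between $P$ and its twin.

## 3 No Uniform Improvement in Finite Populations

**Theorem 3.1**
*Fix $n\ge1$, and assume that $\operatorname{err}(\hat\theta_n;P,x)\le\operatorname{err}(\hat\theta_n^{DI};P,x)$ for every regular $(P,x)$. Then, on every data set that can occur, $\hat\theta_n$ is a weighted median for the weights $w_i$.*

The competitor need not be unbiased or built from weights. The only freedom it retains is the choice of a point when the weighted median is not unique.

The set $\Pi$ may be a single point, so the theorem covers equal-probability surveys. For unequal probabilities, our proofs use the assumption that $\pi_i$ is unavailable for unseen units. This is the position of an analyst who holds the two linked files and knows the population size.

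## 4 Error Exponents

At a regular pair, the side error of the integrated median decays exponentially with exponent

$$r(P,x)=-\log\min_\lambda M(\lambda)>0;$$

see Lemma 8.2. Call a sequence of estimators *safe* if $\liminf_n-n^{-1}\log\operatorname{err}(\hat\theta_n;P,x)\ge r(P,x)$ at every regular pair.

**Theorem 4.1**
*The deflated median has $R_n(\varepsilon)=O(n^{3/2})$ for every $\varepsilon>0$, and is therefore safe. Moreover, let $(P,x)$ be regular, with twin $P^*$.*

i) *If $\mu(P,x)\,\mu(P^*,x)\le0$, every safe estimator satisfies*
$$-n^{-1}\log\operatorname{err}(\hat\theta_n;P,x)\to r(P,x).$$

ii) *If $\mu(P,x)\,\mu(P^*,x)>0$, then*
$$\liminf_n-n^{-1}\log\operatorname{err}(\hat\theta_n^\downarrow;P,x)>r(P,x).$$

The deflated median therefore raises the exponent at every regular pair where any safe estimator can raise it. No density is required.

Case i) is easy to interpret when $\pi$ is constant. Let $q_-$ and $q_+$ be the probabilities of lying outside the big data with $X\le x$ and $X>x$, respectively. Before normalisation, the twin exchanges $q_-$ and $q_+$, and multiplies the big-data masses above and below $x$ by $(q_-/q_+)^{\pi}$ and $(q_-/q_+)^{-\pi}$. It follows that i) applies whenever the big data alone would put the median on the wrong side of $x$.

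Ordinary calibration is not safe. Take a constant $\pi<1/2$, let $\delta$ be independent of $X$ with mean $1/4$, and let $P(X\le x)=\zeta$ be small. Calibration shares the weight of all units outside the big data equally among those of them that were surveyed. The resulting median errs if these units form a majority, exactly one is surveyed, and its value is at most $x$. Its exponent is thus at most $-\log(1-3\pi/4)$. In contrast, $r(P,x)\to-\log\{3(1-\pi)/4\}>\log(4/3)$ as $\zeta\to0$. The ratio of the two exponents can be arbitrarily small.

## 5 Asymptotic Bias and Mean Squared Error

Now let $P$ have median $\theta_0$ and density $f$ near it. With $s=s_{\theta_0}(X)$, put

$$v=\mathbb E[(1-\delta)(d-1)],\qquad c=\mathbb E[(1-\delta)(d-1)s],$$

$$V^{DI}=\frac{\mathbb E[w^2s^2]}{f(\theta_0)^2},\qquad \Delta=\frac{c^2}{vf(\theta_0)^2},\qquad V^E=V^{DI}-\Delta.$$

Here $V^{DI}$ is the asymptotic variance found in [1]. The smaller variance $V^E$ results from adding the best multiple of $w-1$ to the estimating function, as in [3–5].

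To exclude superefficiency, we use the local minimax mean squared error. For a bounded function $g(X,\pi,\delta)$ with mean zero, let $dP_{n,g}=(1+g/\sqrt n)\,dP$, with median $\theta_{n,g}$. Define

$$\operatorname{MSE}(\hat\theta)=\lim_{J\to\infty}\limsup_{n\to\infty}\sup_{\|g\|_\infty\le J}\mathbb E_{P_{n,g}}\big[\min\{n(\hat\theta_n-\theta_{n,g})^2,J\}\big].$$

**Theorem 5.1**
*Let $0\le\kappa<\infty$, and assume that:*

a) *The density $f$ exists near $\theta_0$ and is continuous and positive at $\theta_0$.*

b) *$u(P,\theta_0)>0$ and $c\ne0$.*

c) *The estimator $\hat\theta_n$ has $R_n(\varepsilon)\le\exp\{(\kappa+o(1))\sqrt n\}$ for every $\varepsilon>0$.*

*Let $\lambda^*$ be the root associated with $(P,\theta_0)$, and let $Z$ be standard normal. Then*

$$\operatorname{MSE}(\hat\theta)\ \ge\ V^E+\Delta\,\mathbb E\left[\Big(Z-\frac{\kappa\sqrt v}{|c\lambda^*|}\Big)_+^2\right]. \tag{4}$$

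*For each $\kappa$, a single estimator satisfies c) and attains equality at every $P$ satisfying a) and b). For $\kappa=0$, the bound equals $(V^{DI}+V^E)/2$ and the deflated median attains it.*

*If $\kappa=0$ and $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution under $P$ to a limit with mean zero, then $\sqrt n(\hat\theta_n-\hat\theta_n^{DI})\to0$ in probability.*

The theorem has three implications. First, among asymptotically unbiased estimators with inflation $e^{o(\sqrt n)}$, the variance $V^{DI}$ cannot be improved at all.

Second, allowing bias recovers exactly half of $\Delta$, whether the permitted inflation is $O(n^{3/2})$ or $e^{o(\sqrt n)}$. The mean squared error then falls by a factor less than two, and two is the best constant. To see this, take a constant $\pi$, let half the population lie outside the big data, and let a fraction $a$ of that half lie below the median. Then

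$$4f(\theta_0)^2V^{DI}=1+(d-1)/2,\qquad 4f(\theta_0)^2V^E=1+2a(1-a)(d-1),$$

so $V^E/V^{DI}\to0$ as $d\to\infty$ and $a\to1$. On this scale, $\pi=0.01$ and $a=0.9$ give 100 for the survey median, 50.5 for the integrated median, 34.66 for the deflated median and 18.82 for full calibration.

Third, no finite $\kappa$ suffices to reach $V^E$. The optimal estimator for $\kappa>0$ permits a limited upward correction, in the manner of the limited-translation rules of Efron and Morris [11].

Assumption b) requires unseen units on both sides of the median. Its condition $c\ne0$ says only that calibration has something to gain. Assumption c) compares probabilities by their ratio, and it binds at twins under which the side error of the integrated median is exponentially small. A user who is indifferent to such probabilities may still reasonably prefer full calibration.

## 6 Conclusion

The integrated median can be far from efficient in variance, yet its side errors cannot be uniformly improved except through ties. Under the conditions of Theorem 5.1, downward calibration closes half of the efficiency gap with at most polynomial inflation. Any further gain requires inflation that is exponential in $\sqrt n$ along a subsequence.

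Three questions remain open. First, we have not shown that the order $n^{3/2}$ is necessary. Is the inflation of the deflated median bounded? Second, Theorem 4.1 identifies where a safe estimator can raise the exponent. By how much can it be raised? Finally, frame covariates would distinguish the unseen units from one another, and our twin would no longer be available in general. How much of the gain from calibrating on such covariates is safe?

## 8 Appendix

Fix $p\in(0,1)$ and set $s_x(X)=p-I(X\le x)$. All definitions and the three theorems carry over with 'median' read as '$p$-quantile', and we prove them in that form.

We also write $P$ for the law of $O$ under $P$, and $\mathrm{KL}$ for Kullback-Leibler divergence. Let $Q_\lambda$ be the law of $O$ with density $e^{\lambda ws}/M(\lambda)$ relative to $P$. In general, $Q_\lambda$ does not arise from any superpopulation.

When $u(P,x)>0$, the function $M$ is strictly convex, tends to infinity in both directions and has $M'(0)=\mu(P,x)$. At a regular pair, its minimiser $\lambda_1$ thus has the sign opposite to $\mu$. By (1), a weighted median with weights $\omega_i$ satisfies

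$$\Big\{\lambda_1\sum_i\omega_is_x(X_i)>0\Big\}\subset\{\text{side error at }x\}\subset\Big\{\lambda_1\sum_i\omega_is_x(X_i)\ge0\Big\}. \tag{5}$$

**Lemma 8.1**
*If $u(P,x)>0$, then (2) defines a superpopulation under which $O$ has law $Q_{\lambda^*}$. Moreover, $u(P^*,x)>0$ and $\mu(P^*,x)=M'(\lambda^*)/M(\lambda^*)$.*

*Proof.*

Regard (2) as a density for $(X,\pi,\delta,\alpha)$. It does not involve $\alpha$, so it preserves the survey design. On $\{w>0\}$ it equals $e^{\lambda^*ws}/M(\lambda^*)$, which is a function of $O$. The event $\{w=0\}$ corresponds to a single value of $O$, and $L(\lambda^*)=0$ gives

$$P^*(w=0)=\frac{\mathbb E_P[(1-\delta)(1-\pi)e^{\lambda^*ds}]}{M(\lambda^*)}=\frac{P(w=0)}{M(\lambda^*)}.$$

The induced measure is therefore $Q_{\lambda^*}$, which has total mass one. The density (2) is positive, so $u(P^*,x)>0$. Finally, $\mu(P^*,x)=\mathbb E_{P^*}[ws]=M'(\lambda^*)/M(\lambda^*)$. ∎

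*Proof of Theorem 3.1.*

Fix a possible data set and a threshold $x$ at which it has $S(x)\ne0$. We first construct a suitable pair of twins.

Let $P^\circ$ have $\delta=0$, a constant $\pi<1$, and $X$ taking both values $x$ and $x+1$, with $\mu(P^\circ,x)<0$. For this law, $L=(d-1)(M-1)$. Strict convexity then gives $\lambda^*>0$ and $M'(\lambda^*)>0$.

Mix $P^\circ$ with a small amount of a superpopulation that gives positive probability to each observation in the data set, and call the mixture $P$. The positive root and $M'$ vary continuously with the mixing proportion. We may thus assume that $(P,x)$ is regular, $\lambda^*>0$ and $\mu(P,x)<0<\mu(P^*,x)$.

Put $\phi=I(\hat\theta_n>x)$ and $\phi^{DI}=I(\hat\theta_n^{DI}>x)$. The hypothesis at $P$ and at $P^*$, together with (3), gives

$$\mathbb E_P[\phi-\phi^{DI}]\le0,\qquad \mathbb E_P[(\phi^{DI}-\phi)e^{\lambda^*S(x)}]\le0.$$

Adding these, $\mathbb E_P[(\phi^{DI}-\phi)(e^{\lambda^*S(x)}-1)]\le0$. The integrand is nonnegative by (1), so it vanishes on our data set, which has positive probability. Hence $\phi=\phi^{DI}$ there. Since $x$ was any threshold with $S(x)\ne0$, the estimator satisfies (1). ∎

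**Lemma 8.2**
*For each $\varepsilon>0$ there are positive constants $C_1,C_2,n_0$ such that, for all regular pairs with $u(P,x)\ge\varepsilon$ and all $n\ge n_0$,*

$$|\lambda_1|\le C_1,\qquad C_2n^{-1/2}M(\lambda_1)^n\le\operatorname{err}(\hat\theta_n^{DI};P,x)\le P(\lambda_1S(x)\ge0)\le M(\lambda_1)^n.$$

*Proof.*

The upper bounds follow from (5) and Markov's inequality. Let $p_0=\min(p,1-p)$. Each of the events $\{ws\ge p_0\}$ and $\{ws\le-p_0\}$ has probability at least $\varepsilon/D$. Hence $1\ge M(\lambda_1)\ge(\varepsilon/D)e^{p_0|\lambda_1|}$, which bounds $\lambda_1$.

Under $Q_{\lambda_1}$, the variable $ws$ has mean zero, is bounded by $D$, and has variance bounded below in terms of $\varepsilon$, $D$ and $p$. By the Berry-Esseen theorem, for a sufficiently large constant $C_3$ and all large $n$, the event $\{0<\operatorname{sign}(\lambda_1)S(x)\le C_3\}$ has $Q_{\lambda_1}$-probability at least $n^{-1/2}$. Its $P$-probability is then at least $n^{-1/2}e^{-C_1C_3}M(\lambda_1)^n$. By (5), it implies a side error. ∎

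The next lemma is the reason that downward calibration is safe.

**Lemma 8.3**
*Let $P$ be a superpopulation, and let $G$ be any law of $O$ with $\mathrm{KL}(G\|P)<\infty$ and $\mathbb E_G[w^\gamma]=1$ for some $\gamma\in(0,1]$. Define $G'$ by $dG'=dG/\{1+\gamma(w-1)\}$ on $\{w>0\}$, with the remaining mass on $\{w=0\}$. Then*

$$\mathbb E_{G'}[w]=1,\qquad \mathbb E_{G'}[ws]=\mathbb E_G[w^\gamma s],\qquad \mathrm{KL}(G'\|P)\le\mathrm{KL}(G\|P).$$

*Proof.*

The two identities hold because $w^\gamma=w/\{1+\gamma(w-1)\}$ on $\{w>0\}$. Since $w$ has mean one under both $P$ and $G'$,

$$a:=P(w=0)=\mathbb E_P[(w-1)_+],\qquad a':=G'(w=0)=\mathbb E_{G'}[(w-1)_+].$$

It follows that $G(w=0)=(1-\gamma)a'$. If $a'=0$, then $G=G'$. Otherwise $a>0$, and with $\rho=dG'/dP$,

$$\begin{aligned}\mathrm{KL}(G\|P)&=\mathrm{KL}(G\|G')+\mathbb E_G[\log\rho]\\&=\mathrm{KL}(G\|G')+\mathrm{KL}(G'\|P)+\gamma\Big\{\mathbb E_P[(w-1)_+\rho\log\rho]-a'\log\frac{a'}a\Big\}.\end{aligned}$$

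Under the probability measure $(w-1)_+\,dP/a$, the mean of $\rho$ is $a'/a$. The term in braces is therefore nonnegative by Jensen's inequality. As $\gamma>0$, the result follows. ∎

**Lemma 8.4**
*Let $S^\downarrow(x)=\sum_iw_i^{\hat\gamma}s_x(X_i)$ and $M(\lambda,\nu)=\mathbb E_P[e^{\lambda ws-\nu(w-1)}]$. For every $P$, $x$, $n$, $\lambda\ne0$ and $\nu\ge0$,*

$$P\big(\lambda S^\downarrow(x)\ge0\big)\le 2e(1+nD^2|\lambda|)\,M(\lambda,\nu)^n.$$

*Proof.*

If $\hat\gamma=0$, the event implies $\lambda S(x)-\nu N\ge0$. This has probability at most $M(\lambda,\nu)^n$ by Markov's inequality.

For the remaining cases, put $m=\lceil2nD^2|\lambda|\rceil$ and $\gamma_j=j/m$, and note that $|\partial w^\gamma/\partial\gamma|\le D^2$. If $\lambda S^\downarrow(x)\ge0$ and $\hat\gamma\in(\gamma_{j-1},\gamma_j]$, then the empirical law $G$ of the observations satisfies

$$\mathbb E_G[w^{\gamma_{j-1}}]>1\ge\mathbb E_G[w^{\gamma_j}],\qquad\lambda\,\mathbb E_G[w^{\gamma_j}s]\ge-\frac1{2n}. \tag{6}$$

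Let $A_j$ be the event that the empirical law satisfies (6), and suppose that $P(A_j)>0$. Following Csiszár [12], now let $G$ be the law of $O_1$ given $A_j$. By exchangeability, $G$ is the conditional mean of the empirical law, so it too satisfies (6). Superadditivity of divergence relative to a product measure gives

$$-\log P(A_j)=\mathrm{KL}\big(P^n(\cdot\mid A_j)\,\|\,P^n\big)\ge n\,\mathrm{KL}(G\|P).$$

By (6), some $\gamma\in(\gamma_{j-1},\gamma_j]$ has $\mathbb E_G[w^\gamma]=1$ and $\lambda\mathbb E_G[w^\gamma s]\ge-1/n$. Lemma 8.3 and the inequality $\mathrm{KL}(G'\|P)\ge\mathbb E_{G'}[Y]-\log\mathbb E_P[e^Y]$, applied to $Y=\lambda ws-\nu(w-1)$, yield

$$\mathrm{KL}(G\|P)\ge-1/n-\log M(\lambda,\nu).$$

Thus $P(A_j)\le eM(\lambda,\nu)^n$. Summing over $j$ and adding the first case gives the factor $1+em\le2e(1+nD^2|\lambda|)$. ∎

*Proof of Theorem 4.1.*

The bound on $R_n(\varepsilon)$ follows from (5), Lemma 8.2 and Lemma 8.4 with $(\lambda,\nu)=(\lambda_1,0)$.

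In case ii), $M'(0)$ and $M'(\lambda^*)$ have the same sign, by Lemma 8.1. Hence $\lambda_1$ lies outside the closed interval between the roots of $L$, and $L(\lambda_1)>0$. The derivative of $M(\lambda_1,\nu)$ at $\nu=0$ is $-L(\lambda_1)$. So $M(\lambda_1,\nu)<M(\lambda_1)$ for small $\nu>0$, and Lemma 8.4 gives the claim.

For i), we use the change of measure of Bahadur [13]. If $\log(dG/dP)$ is bounded and $G^n(A_n)$ stays away from zero along a subsequence, the law of large numbers gives

$$P^n(A_n)\ge\exp\{-n\,\mathrm{KL}(G\|P)-o(n)\} \tag{7}$$

along that subsequence.

Suppose that $\mu(P,x)<0$; the other case is symmetric. Let $(P',x)$ be regular with $\mu(P',x)>0$. Let $G$ have bounded log-density relative to both $P$ and $P'$, with $\mathrm{KL}(G\|P')<r(P',x)$. Safety at $P'$ and (7) force $G^n(\hat\theta_n\le x)\to0$. Applying (7) to the complementary event gives

$$\limsup_n-n^{-1}\log\operatorname{err}(\hat\theta_n;P,x)\le\mathrm{KL}(G\|P).$$

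It remains to choose $P'$ and $G$ so that the right side approaches $\mathrm{KL}(Q_{\lambda_1}\|P)=r(P,x)$.

If $\mu(P^*,x)>0$, then $\lambda_1<\lambda^*$. Take $P'=P^*$ and $G=Q_\lambda$ with $\lambda\in(\lambda_1,\lambda^*)$. The function $\lambda\mapsto\mathrm{KL}(Q_\lambda\|Q_{\lambda^*})$ equals $\log\{M(\lambda^*)/M(\lambda_1)\}=r(P^*,x)$ at $\lambda_1$. Its derivative on the interval is $(\lambda-\lambda^*)(\log M)''(\lambda)<0$. The choice is therefore permitted, and we let $\lambda\downarrow\lambda_1$.

If $\mu(P^*,x)=0$, then $\lambda^*=\lambda_1$. Take $dP'=(1+\zeta s)\,dP^*$ and $G=P'$. For small $\zeta>0$, the pair $(P',x)$ is regular with $\mu(P',x)>0$, and we let $\zeta\downarrow0$. ∎

We next define the estimator $\hat\theta_n^\kappa$ that attains (4). Set $\hat\theta_n^0=\hat\theta_n^\downarrow$. For $\kappa>0$, let $\hat x\in[-\infty,\infty)$ be the smallest minimiser of $|S|$, put $\hat s_i=s_{\hat x}(X_i)$, and define

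$$\hat\beta=\frac{\sum_iw_i(w_i-1)\hat s_i}{\sum_iw_i(w_i-1)},\qquad\hat\Lambda=\sup\Big\{|\lambda|:\sum_i(w_i-1)_+(e^{\lambda w_i\hat s_i}-1)\le0\Big\},$$

with $0/0=0$. Let $\hat\tau$ be $\hat\beta N$ truncated to $[-\kappa\sqrt n/\hat\Lambda,\ \kappa\sqrt n/\hat\Lambda]$, with no truncation if $\hat\Lambda=0$. Then

$$\hat\theta_n^\kappa=\begin{cases}\inf\{x:S(x)\le\hat\tau\}&-\sqrt n\log n\le N<0,\\ \hat\theta_n^\downarrow&\text{otherwise.}\end{cases}$$

Since $|\hat\tau|\le|N|$, the infimum is finite for all sufficiently large $n$. For smaller $n$ we use $\hat\theta_n^\downarrow$. Monotonicity of $s_x$ in $x$ gives, for every $x$,

$$\sum_iw_i|s_x(X_i)-\hat s_i|=|S(x)-S(\hat x)|\le2|S(x)|. \tag{8}$$

**Lemma 8.5**
*The estimator $\hat\theta_n^\kappa$ satisfies Assumption c) of Theorem 5.1.*

*Proof.*

Theorem 4.1 covers $\kappa=0$, so let $\kappa>0$. All bounds below are uniform over regular pairs with $u(P,x)\ge\varepsilon$. Put $\ell=\log n$ and $Q=Q_{\lambda_1}$.

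If $\hat\theta_n^\kappa$ errs at $x$, then $\hat\theta_n^\downarrow$ errs, or $\lambda_1S(x)\ge0$, or the following event occurs:

$$A=\big\{|N|\le\ell\sqrt n,\ \ |S(x)|\le\min(\ell\sqrt n,\ \kappa\sqrt n/\hat\Lambda)\big\}.$$

The first two possibilities have probability $O(n)M(\lambda_1)^n$. Also $P(A)\le M(\lambda_1)^n\,\mathbb E_Q[e^{|\lambda_1S(x)|}I(A)]$. By Lemma 8.2, it suffices to bound this expectation by $\exp\{(\kappa+o(1))\sqrt n\}$. If $|\lambda_1|\le\ell^{-2}$, it is at most $e^{\sqrt n/\ell}$.

Suppose then that $|\lambda_1|>\ell^{-2}$, and let $\Gamma(t)=\mathbb E_Q[(w-1)_+(e^{tws}-1)]$. The identity $\mathbb E_P[w-1]=0$ gives $\Gamma(-\lambda_1)=-\mathbb E_Q[w-1]$. We have $\Gamma(0)=0$, and $\Gamma''$ is bounded away from zero on $[-C_1,C_1]$ because $\mathbb E_P[(w-1)_+]=P(w=0)\ge2\varepsilon$. At $t_n=-(1-1/\ell)\lambda_1$, strong convexity therefore gives, for some $C_4>0$ and all large $n$,

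$$\Gamma(t_n)\le|\mathbb E_Q[w-1]|-C_4\ell^{-5}.$$

Let $B$ be the event that the sample means of $w-1$ and $(w-1)_+(e^{t_nws}-1)$ are both within $n^{-1/5}$ of their $Q$-means. Hoeffding's inequality gives $Q(B^c)\le4e^{-C_5n^{3/5}}$ for some $C_5>0$.

On $A\cap B$, we have $|\mathbb E_Q[w-1]|=O(n^{-1/5})$. By (8), replacing $s_x(X_i)$ with $\hat s_i$ changes the second sample mean by $O(\ell/\sqrt n)$. The sum defining $\hat\Lambda$ is thus negative at $t_n$ for large $n$, so $\hat\Lambda\ge(1-1/\ell)|\lambda_1|$. Consequently,

$$\mathbb E_Q[e^{|\lambda_1S(x)|}I(A)]\le\exp\Big\{\frac{\kappa\sqrt n}{1-1/\ell}\Big\}+4\exp\{C_1\ell\sqrt n-C_5n^{3/5}\},$$

which is of the required order. ∎

For the rest of the appendix, assume a) and b) of Theorem 5.1. Write $f=f(\theta_0)$, $s=s_{\theta_0}(X)$, $\beta=c/v$, $k=\kappa/(|\lambda^*|f)$ and $x_t=\theta_0+t/\sqrt n$. Since $L'(0)=c\ne0$, the root $\lambda^*$ is nonzero and has the sign opposite to $c$. Put

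$$U_n=\frac{S(\theta_0)}{f\sqrt n},\qquad\eta_n=\frac{\beta N}{f\sqrt n},\qquad\xi_n=U_n-\eta_n.$$

We have $\operatorname{Var}(w)=\mathbb E[w(w-1)]=v$ and $\operatorname{Cov}(w,ws)=\mathbb E[w(w-1)s]=c$. Hence $(\xi_n,\eta_n)$ converges in distribution to a pair $(\xi,\eta)$ of independent centred normal variables with variances $V^E$ and $\Delta$. Here $V^E>0$, because $\mathbb E[ws-\beta(w-1)\mid X,\pi,\delta]=s$.

**Lemma 8.6**
*Let $\chi(y)=\operatorname{sign}(y)(|y|-k)_+I(cy<0)$. Under $P$,*

$$\sqrt n(\hat\theta_n^{DI}-\theta_0)=U_n+o_p(1),\qquad\sqrt n(\hat\theta_n^\kappa-\theta_0)=\xi_n+\chi(\eta_n)+o_p(1).$$

*Proof.*

For fixed $t$, the difference $S(x_t)-S(\theta_0)$ has mean $-ft\sqrt n+o(\sqrt n)$ and variance $O(\sqrt n)$. Thus

$$S(x_t)=f\sqrt n\,(U_n-t)+o_p(\sqrt n). \tag{9}$$

Each estimator is located, as in (1), by the sign of a statistic. Suppose that this statistic equals $f\sqrt n(Y_n-t)+o_p(\sqrt n)$ at each $x_t$, with $Y_n$ tight. Checking its sign on a fine finite grid of values of $t$ shows that the normalised estimator equals $Y_n+o_p(1)$. This proves the first claim.

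For the deflated median, $\sum_i(w_i-w_i^{\hat\gamma})=N_+$ and $w-w^\gamma\ge\gamma w(w-1)/D$. Hence $\hat\gamma=O_p(n^{-1/2})$. The expansion $w-w^\gamma=\gamma w(w-1)+O(\gamma^2)$ and the law of large numbers then give

$$S^\downarrow(x_t)=S(x_t)-\beta N_++o_p(\sqrt n).$$

So $Y_n=\xi_n+\eta_nI(N<0)$. Since $N$ and $c\eta_n$ have the same sign, this proves the second claim for $\kappa=0$. It also proves it on $\{N\ge0\}$ for every $\kappa$.

For $\kappa>0$, apply (8) at $\theta_0$. It gives $\hat\beta\to\beta$ in probability. It also shows that $n^{-1}$ times the sum defining $\hat\Lambda$ converges pointwise in probability to $L$. That sum is convex and vanishes at zero, so $\hat\Lambda\to|\lambda^*|$ in probability. Therefore $\hat\tau/(f\sqrt n)$ equals $\eta_n$ truncated to $[-k,k]$, up to $o_p(1)$. As $P(N<-\sqrt n\log n)\to0$, (9) gives the claim on $\{N<0\}$. ∎

*Proof of Theorem 5.1.*

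Since $k/\sqrt\Delta=\kappa\sqrt v/|c\lambda^*|$, the right side of (4) is $V^E+\mathbb E[(\eta-k)_+^2]$.

*Attainment.* Take any sequence of mean-zero functions $g_n$ with $\|g_n\|_\infty\le J$. The likelihood ratio of $P_{n,g_n}^n$ to $P^n$ has second moment at most $e^{J^2}$, so the expansions in Lemma 8.6 also hold under $P_{n,g_n}$. Assumption a) gives

$$\sqrt n(\theta_{n,g_n}-\theta_0)=\mathbb E_P[g_ns]/f+o(1). \tag{10}$$

Under $P_{n,g_n}$, the variable $\xi_n$ has mean $\mathbb E_P[g_ns]/f$, the variable $\eta_n$ has mean zero, and their limiting covariance is unchanged. By the Lindeberg theorem and continuity of $\chi$, $\sqrt n(\hat\theta_n^\kappa-\theta_{n,g_n})$ converges in distribution to $\xi+\chi(\eta)$. This limit does not depend on $g_n$. Hence

$$\operatorname{MSE}(\hat\theta^\kappa)=\mathbb E[(\xi+\chi(\eta))^2]=V^E+\mathbb E[(\eta-k)_+^2],$$

and Lemma 8.5 supplies c).

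*The constraint imposed by the twin.* Let $\hat\theta_n$ satisfy c), and put $T_n=\sqrt n(\hat\theta_n-\theta_0)$. Suppose that $c<0$, so $\lambda^*>0$. The case $c>0$ follows by exchanging the two sides of each threshold.

Fix $t$, and let $P_n^*$ be the twin of $P$ at $x_t$, with root $\lambda_n^*$. The functions $L$, $M$ and $M'$ at $x_t$ converge locally uniformly to those at $\theta_0$. Thus $\lambda_n^*\to\lambda^*$. Since $M'(0)=0$ at $\theta_0$, also $\mu(P_n^*,x_t)\to M'(\lambda^*)/M(\lambda^*)>0$. By b), $u(P_n^*,x_t)\ge\varepsilon$ for some $\varepsilon>0$ and all large $n$.

Apply the definition of $R_n(\varepsilon)$ at $(P_n^*,x_t)$, use (3), and cancel the normalising constant:

$$\mathbb E_P\big[e^{\lambda_n^*S(x_t)}I(\hat\theta_n\le x_t)\big]\le R_n(\varepsilon)\,\mathbb E_P\big[e^{\lambda_n^*S(x_t)}I(\hat\theta_n^{DI}\le x_t)\big]\le R_n(\varepsilon).$$

The last step holds because $\hat\theta_n^{DI}\le x_t$ implies $S(x_t)\le0$. For any $\zeta>0$, Markov's inequality and c) now give

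$$P\big(T_n\le t,\ S(x_t)\ge f\sqrt n(k+\zeta)\big)\le R_n(\varepsilon)e^{-\lambda_n^*f\sqrt n(k+\zeta)}\to0.$$

By (9), $P(T_n\le t,\ U_n\ge t+k+2\zeta)\to0$. Tightness of $U_n$ and a finite grid of values of $t$ then give

$$P(T_n<U_n-k-\zeta)\to0\quad\text{for every }\zeta>0. \tag{11}$$

Along any subsequence on which $(\xi_n,\eta_n,T_n)$ converges in distribution in $\mathbb R^2\times[-\infty,\infty]$, the limit $(\xi,\eta,T)$ therefore satisfies

$$T\ge\xi+\eta-k\quad\text{almost surely.} \tag{12}$$

If $\kappa=0$ and $T$ has mean zero, then (12) forces $T=\xi+\eta$. This holds along every convergent subsequence, so $T_n-U_n\to0$ in probability. With Lemma 8.6, this proves the last assertion of the theorem.

*The lower bound.* We combine (12) with the usual local minimax argument [14, Chapter 8]. Let $\varphi=\{ws-\beta(w-1)\}/f$, so that $\xi_n=n^{-1/2}\sum_i\varphi_i$, and take

$$g=\frac{\delta s+(1-\delta)\{ds-\beta(d-1)\}}{fV^E}.$$

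On $\{w>0\}$ we have $g=\varphi/V^E$. For unseen units,

$$\mathbb E[(1-\delta)(1-\pi)\{ds-\beta(d-1)\}]=c-\beta\{v-P(w=0)\}=\beta P(w=0).$$

Thus $\mathbb E[g\mid O]=\varphi/V^E$ in both cases. It follows that $\mathbb E[g]=0$ and $\mathbb E[gs]=\mathbb E[gws]=\mathbb E[\varphi ws]/V^E=f$.

For fixed real $h$, (10) gives $\sqrt n(\theta_{n,hg}-\theta_0)\to h$. The likelihood ratio of the observations under $P_{n,hg}$ is

$$\prod_i\Big(1+\frac{h\varphi_i}{V^E\sqrt n}\Big)=\frac{\psi(\xi_n-h)}{\psi(\xi_n)}+o_p(1),$$

where $\psi$ is the $N(0,V^E)$ density. Put $\ell_b(y)=\min(y^2,b)$, and fix a convergent subsequence as above. Fatou's lemma gives, for every $h$ and every $b>0$,

$$\operatorname{MSE}(\hat\theta)\ge\mathbb E\big[\ell_b(T-h)\,\psi(\xi-h)/\psi(\xi)\big]. \tag{13}$$

The function $A_b(y)=\int\ell_b(y+z)\psi(z)\,dz$ is even and nondecreasing in $|y|$, since $\psi$ is symmetric and unimodal. By (12), $|T-\xi|\ge(\eta-k)_+$. On the event $\{|\xi|\le H-\sqrt H\}$, therefore,

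$$\int_{-H}^H\ell_b(T-h)\psi(\xi-h)\,dh\ge A_b\big((\eta-k)_+\big)-b\int_{|z|>\sqrt H}\psi(z)\,dz.$$

Average (13) over $h\in[-H,H]$. The variables $\xi$ and $\eta$ are independent, and $\mathbb E[I(|\xi|\le H-\sqrt H)/\psi(\xi)]=2(H-\sqrt H)$. Letting $H\to\infty$ thus gives $\operatorname{MSE}(\hat\theta)\ge\mathbb E[A_b((\eta-k)_+)]$. Finally, letting $b\to\infty$, monotone convergence gives

$$\operatorname{MSE}(\hat\theta)\ge V^E+\mathbb E[(\eta-k)_+^2].$$

For $\kappa=0$, this equals $V^E+\Delta/2=(V^{DI}+V^E)/2$. ∎
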